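\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calD}{\mathcal D}

\begin{document}

\title{Approximation Algorithms for Fitting Noisy Halfspaces\\
with Higher-Degree Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that some halfspace classifies almost all of $m$ labeled examples in $\R^n$ correctly. It is NP-hard to find a polynomial threshold function (PTF) of constant degree that does noticeably better than guessing. With degree $m-1$, on the other hand, interpolation gives an optimal fit. We ask where between these extremes the problem becomes tractable, and give two deterministic polynomial-time algorithms that work on every data set.
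\begin{itemize}
\item The first makes at most $1+\eps$ times as many mistakes as the best halfspace with margin $\gamma$, using a PTF of degree $O(\eps^{-1}\log m\,\log(1/(\eps\gamma)))$. For constant $\eps$ and inverse-polynomial margin, degree $O(\log^2m/\log\log m)$ suffices.
\item The second makes at most $m^{1/t}+1$ times as many mistakes as the best halfspace, with no margin condition, using a PTF of degree $2^t-1$. So degree $m^\delta$ gives a constant approximation ratio for every $\delta>0$.
\end{itemize}
Both extend from halfspaces to degree-$k$ PTFs. They work by turning a proof that no degree-$d$ PTF fits some examples \emph{perfectly} into an explicit distribution on which halfspaces fit \emph{badly}. For halfspaces with a margin we force error $\frac12-\eps$ in this way. For arbitrary halfspaces we force error $m^{-1/(\log_2d+O(1))}$, up to a constant factor, and we show that this is the best possible.
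\end{abstract}

\section{Introduction}

A degree-$d$ \emph{polynomial threshold function} (PTF) classifies a point $x\in\R^n$ by the sign of a real polynomial of degree at most $d$. The case $d=1$ gives the \emph{halfspaces}. Linear programming finds a halfspace that fits a labeled data set perfectly whenever there is one, but a small fraction of wrong labels makes the problem intractable. A standard response is to search among PTFs of higher degree, asking only that the output do about as well as the best halfspace.

Diakonikolas, O'Donnell, Servedio and Wu~\cite{DOSW} showed that degree $2$ does not help. Even if a halfspace has accuracy $1-\eps$, it is NP-hard to find a degree-$2$ PTF with accuracy $\frac12+\eps$. They proposed extending this to every constant degree, which Bhattacharyya, Ghoshal and Saket~\cite{BGS} later did. The hardness must stop somewhere, since a polynomial of degree $m-1$ can take any prescribed values on $m$ distinct points. This paper studies the question from that side.
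\begin{quote}
\emph{How large must the degree be, in terms of the number of examples, before an efficient algorithm can compete with the best halfspace on every data set?}
\end{quote}

Interpolation does not settle the question. It succeeds with degree $\log m$ on subsets of the Boolean cube, but real-valued examples such as those of~\cite{DOSW} may lie on lines, curves or surfaces, where a low-degree PTF realizes very few labelings. Such point sets need not have low linear dimension either, so exhaustive search over halfspaces is not an option. We show that a modest degree nevertheless always suffices.

\medskip\noindent{\bf Related Work.}
The $(1-\eps,\frac12+\eps)$ hardness for halfspace hypotheses is due to \cite{FGKP,GR}. Besides the degree-$2$ result, \cite{DOSW} proves the same gap, under the Unique Games Conjecture, when the benchmark and the hypothesis are both degree-$k$ PTFs. Hardness of agnostic learning with unrestricted hypotheses is known under average-case and lattice assumptions \cite{Dan,Tie}. Those results concern prediction on unseen examples, and they do not prevent fitting a given data set.

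On the algorithmic side, Helly's theorem gives a halfspace with at most about $n$ times the optimal number of mistakes \cite{ABSS,AK}. Against halfspaces with margin $\gamma$, a halfspace with a constant approximation ratio (and a small additive error) can be found in time $2^{\tilde O(1/\gamma^2)}$ times a polynomial, and this is nearly optimal under the randomized Exponential Time Hypothesis~\cite{DKM}. The closest earlier algorithms to ours approximate the sign function by a polynomial and solve a convex program \cite{KKMS,SSS,BS}. Without assumptions on the points, that method uses degree of order $1/\gamma$ for a constant ratio, which is no better than interpolation once $\gamma\le1/m$. To our knowledge, no polynomial-time algorithm was known to achieve a constant ratio with degree even $m^{0.1}$, either for arbitrary halfspaces or for general inverse-polynomial margins. The sources of our techniques are given in Section~\ref{sec:overview}.

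\medskip\noindent{\bf Main Results.}
A \emph{data set} is a list of $m\ge2$ examples $(x_i,y_i)\in\Q^n\times\{-1,1\}$, with repetitions allowed. A polynomial $q$ makes a \emph{mistake} on example $i$ if $y_iq(x_i)\le0$. For an integer $W\ge2$, define
\[
\Opt_k=\min_{\deg p\le k}\big|\{i: y_ip(x_i)\le0\}\big|,\qquad
\Opt_{k,W}=\min_{\deg p\le k}\big|\{i: y_ip(x_i)\notin[1,W]\}\big|.
\]
The second benchmark is an affine-invariant form of margin error. If the points lie in the unit ball and $W\ge2/\gamma$, then $\Opt_{1,W}$ is at most the number of examples that any given halfspace fails to classify with margin $\gamma$. Bounding $W$ does not by itself remove the hardness: both reductions of~\cite{DOSW} apply to $\Opt_{k,W}$ with $W$ independent of the instance size.

Our first result is an approximation scheme whose degree is logarithmic in $m$ and in $W$, and does not depend on $n$.

\begin{theorem}\label{thm:scheme}
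Let $k\ge1$, $W\ge2$ and $0<\eps\le\frac12$, and put $L=(k/\eps)\log(W/\eps)$. Given any data set, a deterministic algorithm finds a polynomial of degree
\[
O\Big(\frac{L\log m}{\log L}\Big)
\]
that makes at most $(1+\eps)\Opt_{k,W}$ mistakes. It runs in time polynomial in $L$ and the input length.
\end{theorem}

For constant $k,\eps$ and $W=\poly(m)$ the degree is $O(\log^2m/\log\log m)$. It remains polylogarithmic for quasi-polynomially small margins. Our second result needs no margin at all.

\begin{theorem}\label{thm:general}
Let $k,t\ge1$. Given any data set, a deterministic algorithm finds a polynomial of degree at most $(2^t-1)k$ that makes at most $(m^{1/t}+1)\Opt_k$ mistakes. It runs in time polynomial in $k$, $t$ and the input length.
\end{theorem}

Against halfspaces, cubic PTFs thus achieve ratio $\sqrt m+1$, and PTFs of degree $2m^\delta$ achieve ratio $2^{1/\delta}+1$. In particular, unless $\mathrm P=\mathrm{NP}$, there is no $\delta>0$ for which the hardness theorems of \cite{DOSW,BGS}, which hold for every $\eps>0$, extend to hypotheses of degree $m^\delta$. In both of our theorems the output is an explicit sum of at most $m$ monomials.

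The algorithms rest on an extremal question. If no degree-$d$ PTF fits the data perfectly, how badly can halfspaces be made to fail by reweighting the examples? The answer depends sharply on the margin.

\begin{theorem}\label{thm:extremal}
Call a data set \emph{$d$-inseparable} if every polynomial of degree at most $d$ makes a mistake on it. There is an absolute constant $C$ such that the following hold for all $d\ge1$.
\begin{itemize}
\item[(i)] Let $W\ge2$, $0<\eps\le\frac12$ and $L=\eps^{-1}\log(W/\eps)$. If $d\ge CL\log m/\log L$, then every $d$-inseparable data set of size $m$ carries a distribution under which $\Pr[y\,p(x)\in[1,W]]\le\frac12+\eps$ for every affine $p$.
\item[(ii)] Every $d$-inseparable data set of size $m$ carries a distribution under which every affine $p$ makes a mistake with probability at least $\frac12m^{-1/\lfloor\log(d+1)\rfloor}$.
\item[(iii)] If $m>1$ is a power of $6d+2$, there is a $d$-inseparable data set of size at most $m$ such that, under every distribution on it, some affine $p$ makes a mistake with probability at most $m^{-1/\log(6d+2)}$.
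\end{itemize}
The distributions in (i) and (ii) can be computed in polynomial time.
\end{theorem}

These are results about fitting, and for an arbitrary distribution our hypotheses need not generalize. They do generalize when the support has low algebraic dimension.

\begin{corollary}\label{cor:learn}
Fix $c\ge1$. Let $\calD$ be a distribution on $X\times\{-1,1\}$, where $X\subseteq\Q^n$. Suppose that for every $r\ge1$ the polynomials of degree at most $r$ span a space of functions on $X$ of dimension at most $\Delta r^c$. Given $\poly(\Delta,L)$ draws from $\calD$, the algorithm of Theorem~\ref{thm:scheme} outputs, with probability at least $0.9$, a PTF whose error under $\calD$ is at most $\inf_{\deg p\le k}\Pr_\calD[y\,p(x)\notin[1,W]]+4\eps$.
\end{corollary}

For example, $X$ may lie on an unknown union of $N$ images of $\R^c$ under polynomial maps of degree $e$, with $\Delta=N(2e)^c$. The running time is polynomial even for exponentially small margins.

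\medskip\noindent{\bf Organization.}
Section~\ref{sec:pre} collects two facts from linear algebra. Section~\ref{sec:overview} treats cubic hypotheses as a warm-up and outlines the general arguments. Theorems~\ref{thm:scheme}, \ref{thm:general} and~\ref{thm:extremal} are proved in Sections~\ref{sec:scheme}, \ref{sec:general} and~\ref{sec:extremal}, and Corollary~\ref{cor:learn} in the appendix.

\medskip\noindent{\bf Notational Preliminaries:}
We write $[m]=\{1,\dots,m\}$ and $u_+=\max(u,0)$. The symbol $\log$ denotes the base-$2$ logarithm. Degree means total degree unless stated otherwise, and $x^\alpha$ is the monomial with exponent vector $\alpha$.

\section{Linear-algebraic preliminaries}\label{sec:pre}

Fix the points $x_1,\dots,x_m$. We will need to consider labels $z_i$ other than the given labels $y_i$.

\begin{definition}
For $Z\subseteq[m]$, let $\calP_r(Z)\subseteq\R^Z$ be the space of vectors $(q(x_i))_{i\in Z}$ with $\deg q\le r$. The \emph{Hilbert function} of $Z$ is $H_Z(r)=\dim\calP_r(Z)$.

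For $z\in\{-1,1\}^Z$, a polynomial $q$ \emph{separates} $(Z,z)$ if $z_iq(x_i)>0$ for all $i\in Z$. The pair is \emph{$d$-separable} if some $q$ of degree at most $d$ separates it, and \emph{$d$-inseparable} otherwise. A \emph{$d$-witness} for $(Z,z)$ is a nonzero vector $w\in\R_{\ge0}^Z$ such that
\begin{equation}\label{eq:witness}
\sum_{i\in Z}w_iz_iq(x_i)=0\qquad\text{whenever }\deg q\le d.
\end{equation}
\end{definition}

Although there are $\binom{n+r}{r}$ monomials of degree at most $r$, the space $\calP_r(Z)$ is easy to compute, as in the Buchberger--M\"oller algorithm~\cite{MB}.

\begin{fact}\label{fact:basis}
We have $\calP_r(Z)=\calP_{m-1}(Z)$ for all $r\ge m-1$. For every $r$, monomials of degree at most $\min(r,m-1)$ that give a basis of $\calP_r(Z)$ can be found in time polynomial in the input length.
\end{fact}

\begin{proof}
A basis of $\calP_r(Z)$ and its products with the $n$ variables together span $\calP_{r+1}(Z)$. So the spaces grow strictly until they stabilize, which happens by $r=m-1$. At each step Gaussian elimination selects a basis from at most $m(n+1)$ monomials. Every matrix entry is a product of fewer than $m$ input numbers.
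\end{proof}

\begin{fact}\label{fact:dual}
A pair $(Z,z)$ is $d$-inseparable if and only if it has a $d$-witness. In polynomial time one can find either a rational witness or a separating polynomial of degree at most $\min(d,m-1)$ with at most $m$ monomials. If $Z$ is $d$-inseparable and is minimal under inclusion with this property, then every $d$-witness is positive on all of $Z$, and $|Z|\le H_Z(d)+1$.
\end{fact}

\begin{proof}
Let $u_i\in\Q^{H_Z(d)}$ list the values of the basis monomials at $x_i$. The pair is separable exactly when $0$ is outside the convex hull of the vectors $z_iu_i$. Up to scaling, a witness expresses $0$ as a convex combination of these vectors. Linear programming finds one object or the other. The support of a witness is itself inseparable, and by Carath\'eodory's theorem some witness has support of size at most $H_Z(d)+1$. This gives the last sentence.
\end{proof}

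A minimal inseparable subset can be found by trying to drop the examples one at a time.

\section{Overview of our arguments}\label{sec:overview}

It is observed in~\cite{DOSW} that a linear form multiplied by a sum of squares defeats the basic dictatorship test of that paper. Such products are an obstacle to proving hardness, and they are the starting point of our algorithms. We illustrate this with the case $k=1$, $t=2$ of Theorem~\ref{thm:general}.

\begin{proposition}\label{prop:cubic}
A cubic polynomial with at most $(\sqrt m+1)\Opt_1$ mistakes can be found in polynomial time.
\end{proposition}

\noindent{\bf Proof Sketch for Proposition~\ref{prop:cubic}:}
While no cubic separates the remaining examples, take a minimal $3$-inseparable set $Z$ and a witness $w$. If $H_Z(1)\le\sqrt m$, then $Z$ contains at most $\sqrt m+1$ examples that no halfspace separates, and we delete them.

If $H_Z(1)>\sqrt m$, then every affine $p$ makes more than $\sqrt m$ mistakes on $Z$. Otherwise some affine $b$ would vanish on the mistakes but not on all of $Z$, and the cubic $pb^2$ would violate~\eqref{eq:witness}. In this case we delete all of $Z$.

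Either way, the best halfspace is wrong on at least a $1/(\sqrt m+1)$ fraction of the deleted examples. At the end we output a cubic that separates the rest.\qed

\medskip\noindent{\bf Overview of the proofs of Theorems~\ref{thm:scheme}--\ref{thm:extremal}.}
Multiplying by the square of a polynomial that vanishes on the mistakes is a device of Aspnes, Beigel, Furst and Rudich~\cite{ABFR}, akin to the error locator in Berlekamp--Welch decoding. For Theorem~\ref{thm:general} we apply it along a nested chain of minimal inseparable sets, halving the degree at each step.

For Theorem~\ref{thm:scheme} we need a distribution on which halfspaces have almost no advantage. Its \emph{existence}, with a somewhat larger degree, follows from known ideas. If there were none, then by the minimax argument behind hard-core lemmas~\cite{Imp} the labels would be a majority of a few halfspaces. Such a majority is a low-degree PTF, by the rational approximation method of Newman~\cite{New} and Beigel, Reingold and Spielman~\cite{BRS}. However, running this argument as an algorithm requires finding weakly correlated halfspaces, which is the hard problem we started with.

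Our main step is an explicit formula for the distribution. A witness makes the labels uncorrelated with polynomials. We show that its \emph{leverage scores} make them almost uncorrelated with all bounded \emph{rational functions} of low degree. The error is the relative growth rate of the Hilbert function, which must be small by degree about $\log m$ because the function never exceeds $m$.

The leverage scores are the diagonal of a Christoffel--Darboux kernel, and our proof resembles the trace arguments used for that kernel in the theory of orthogonal polynomials; see Simon~\cite{Sim}. (Li~\cite{Li} has recently used Christoffel functions in robust halfspace learning for a different purpose, to study the limits of outlier removal.) Our growth bound is an elementary estimate in the spirit of Macaulay's theorem~\cite{Mac}. To obtain ratio $1+\eps$, we use the hard distributions as cutting planes in a round-or-cut scheme~\cite{CFLP}, with Perceptron updates and the threshold rounding of~\cite{KKMS}.

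The construction for Theorem~\ref{thm:extremal}(iii) lets a variable range over many orders of magnitude, as in the degree-$2$ test of~\cite{DOSW} and the lower bounds of Minsky and Papert~\cite{MP}. At some scale a low-degree polynomial must behave as an even or an odd function of that variable, and we prepare one obstruction for each parity. The recursion is modeled on the two operations in Marshall's classification of finite spaces of orderings~\cite{Mar}, though we use no results from that theory.

\section{An approximation scheme with low-degree hypotheses: Proof of Theorem~\ref{thm:scheme}}\label{sec:scheme}

\subsection{From a witness to a hard distribution}

Let $w$ be a $2r$-witness for $(Z,z)$ that is positive on all of $Z$. Give $\R^Z$ the inner product $\langle a,b\rangle_w=\sum_iw_ia_ib_i$, and let $\Pi$ be the matrix of the orthogonal projection onto $\calP_r(Z)$. Define
\begin{equation}\label{eq:nu}
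\nu_i=\frac{\Pi_{ii}}{H_Z(r)}=\frac{w_i}{H_Z(r)}\sum_{a=1}^{H_Z(r)}e_a(i)^2\qquad(i\in Z).
\end{equation}
The second equality holds for \emph{every} orthonormal basis $(e_a)$ of $\calP_r(Z)$. It shows that $\nu$ is a probability distribution.

\begin{lemma}[Rational functions]\label{lem:rational}
Let $0\le h\le r$. Let $P,Q$ be polynomials of degree at most $h$, with $Q(x_i)\ne0$ and $|P(x_i)/Q(x_i)|\le1$ for all $i\in Z$. Then
\[
\Big|\sum_{i\in Z}\nu_iz_i\frac{P(x_i)}{Q(x_i)}\Big|\le1-\frac{H_Z(r-h)}{H_Z(r)}.
\]
In particular, taking $h=0$ and $P=Q=1$ gives $\sum_i\nu_iz_i=0$.
\end{lemma}

\begin{proof}
Multiplication by $Q$ is injective on $\R^Z$, so $U=Q\cdot\calP_{r-h}(Z)$ is a subspace of $\calP_r(Z)$ of dimension $H_Z(r-h)$. Choose the basis in~\eqref{eq:nu} to extend an orthonormal basis of $U$. Then
\[
H_Z(r)\sum_i\nu_iz_i\frac{P(x_i)}{Q(x_i)}=\sum_a\Big(\sum_iw_iz_i\frac{P(x_i)}{Q(x_i)}\,e_a(i)^2\Big).
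\]
If $e_a\in U$, write $e_a=Qb$ with $\deg b\le r-h$. Then $(P/Q)e_a^2$ agrees on $Z$ with the polynomial $PQb^2$, of degree at most $2r$, so the inner sum vanishes by~\eqref{eq:witness}. Each of the other $H_Z(r)-H_Z(r-h)$ inner sums is at most $\langle e_a,e_a\rangle_w=1$ in absolute value.
\end{proof}

Next we show that the Hilbert function of any $m$ points, in any dimension, soon grows slowly.

\begin{lemma}[Slow growth]\label{lem:growth}
Let $\lambda\ge2$ be an integer and put $\sigma=\log m/\log\lambda$. For every nonempty $Z\subseteq[m]$ and every integer $r\ge2\lambda\sigma$,
\[
H_Z(r)-H_Z(r-1)\le H_Z(r)/\lambda.
\]
\end{lemma}

\begin{proof}
Order the monomials by degree, breaking ties lexicographically. Call $\alpha$ \emph{standard} if $x^\alpha$, as a function on $Z$, is not a linear combination of earlier monomials. The standard monomials of degree at most $r$ form a basis of $\calP_r(Z)$. Multiplying a linear relation by a monomial respects the order, so every divisor of a standard monomial is standard. Hence every standard $\alpha$ satisfies $\prod_j(\alpha_j+1)\le m$. This has two consequences:
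\begin{itemize}
\item[(a)] at most $\sigma$ coordinates $j$ have $\alpha_j\ge\lambda$;
\item[(b)] $\sum_j\min(\alpha_j,\lambda-1)\le(\lambda-1)\sigma$.
\end{itemize}
For (b), use $\min(a,\lambda-1)\le(\lambda-1)\log(a+1)/\log\lambda$. This holds by concavity for $0\le a\le\lambda-1$, and by monotonicity for larger $a$.

Now count the integer triples $(\alpha,j,a)$ in which $\alpha$ is standard of degree exactly $r$ and $\lambda\le a\le\alpha_j$. There are $H_Z(r)-H_Z(r-1)$ choices of $\alpha$. By (b), each occurs in
\[
\sum_j(\alpha_j-\lambda+1)_+=r-\sum_j\min(\alpha_j,\lambda-1)\ge\lambda\sigma
\]
triples. Map a triple to $(\beta,j)$, where $\beta$ is $\alpha$ with its $j$th entry replaced by $a$. The map is injective, because $a=\beta_j$ and the degree of $\alpha$ determines $\alpha_j$. Moreover $\beta$ is standard of degree at most $r$, and $\beta_j\ge\lambda$. By (a) there are at most $\sigma H_Z(r)$ such pairs. Comparing the two counts and dividing by $\lambda\sigma>0$ proves the lemma.
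\end{proof}

For the rest of this section fix
\begin{equation}\label{eq:params}
K=\Big\lceil\frac5\eps\Big\rceil,\qquad
\eta=\frac1K,\qquad
\lambda=4Kk\big\lceil\log(4K^2W)\big\rceil,\qquad
r=2k+\Big\lceil\frac{2\lambda\log m}{\log\lambda}\Big\rceil.
\end{equation}
We replace the sign function by a truncation of its usual integral representation:
\begin{equation}\label{eq:s}
s(u)=\frac1\pi\int_{1/(2K)}^{2KW}\frac{2\tau u}{u^2+\tau^2}\,\frac{d\tau}{\tau}
=\frac2\pi\Big(\arctan(2Ku)-\arctan\frac{u}{2KW}\Big).
\end{equation}
The function $s$ is odd and takes values in $[-1,1]$. For $1\le u\le W$, the first arctangent is at least $\frac\pi2-\frac1{2K}$ and the second is at most $\frac1{2K}$. Thus
\begin{equation}\label{eq:sgood}
s(u)\ge1-\eta\qquad\text{for }u\in[1,W].
\end{equation}

\begin{lemma}[Hard distribution]\label{lem:hard}
Given a $2r$-inseparable pair $(Z,z)$, one can compute in polynomial time a rational probability distribution $\nu$ on $Z$ such that $\sum_i\nu_iz_i=0$ and
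\[
\Big|\sum_{i\in Z}\nu_iz_i\,s(p(x_i))\Big|\le\frac\eta4\qquad\text{for every polynomial $p$ of degree at most $k$.}
\]
\end{lemma}

\begin{proof}
Find a $2r$-witness $w$, replace $Z$ by its support, and define $\nu$ by~\eqref{eq:nu}. If the columns of $A$ are a monomial basis of $\calP_r(Z)$ and $D=\mathrm{diag}(w)$, then $\Pi=A(A^TDA)^{-1}A^TD$. So $\nu$ can be computed exactly in polynomial time.

Applying Lemma~\ref{lem:growth} at the degrees $r-2k+1,\dots,r$ gives $H_Z(r)-H_Z(r-2k)\le2kH_Z(r)/\lambda$. For every $\tau>0$, the polynomials $P=2\tau p$ and $Q=p^2+\tau^2$ satisfy the hypotheses of Lemma~\ref{lem:rational} with $h=2k$. Integrating over $\tau$ as in~\eqref{eq:s}, we get
\[
\Big|\sum_i\nu_iz_i\,s(p(x_i))\Big|\le\frac{\ln(4K^2W)}{\pi}\cdot\frac{2k}{\lambda}\le\frac1{4K}.
\]
The identity $\sum_i\nu_iz_i=0$ is part of Lemma~\ref{lem:rational}.
\end{proof}

\subsection{The algorithm}

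The algorithm maintains a vector $f\in\Q^m$ of tentative real-valued labels, whose loss is
\[
\Lambda(f)=\sum_{i=1}^m(1-\eta-y_if_i)_+.
\]
It tries to round $f$ to a PTF at each of several thresholds. If this fails, Lemma~\ref{lem:hard} supplies a direction in which to move $f$. The algorithm runs the following procedure for every $B\in\{0,1,\dots,m\}$, and outputs the returned polynomial with the fewest mistakes.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\begin{center}\textbf{Procedure $\mathrm{Fit}(B)$}\end{center}
Set $f=0$ and $J=\{-(K-2),\dots,K-3\}$. Repeat at most $16m^2K^2+1$ times:
\begin{enumerate}
\item If $\Lambda(f)>2B+\eta$, set $v_i=y_i$ when $y_if_i<1-\eta$ and $v_i=0$ otherwise, and go to Step 5.
\item For each $j\in J$ form a labeled set $(Z_j,z^{(j)})$. Give $i$ the label $+1$ if $f_i\ge(j+1)\eta$ and the label $-1$ if $f_i\le j\eta$. Leave out all other $i$.
\item If all these sets are $2r$-separable, find separating polynomials $q_j$ by Fact~\ref{fact:dual}. Return the $q_j$ with the fewest mistakes on the original data set.
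\item Otherwise apply Lemma~\ref{lem:hard} to an inseparable $(Z_j,z^{(j)})$. Set $v_i=-\nu_iz^{(j)}_i$ for $i\in Z_j$ and $v_i=0$ otherwise.
\item Replace $f$ by $f+\frac{\eta}{4m}v$.
\end{enumerate}
}}
\end{center}

\begin{lemma}[Termination]\label{lem:term}
If $B=\Opt_{k,W}$, then $\mathrm{Fit}(B)$ returns a polynomial.
\end{lemma}

\begin{proof}
Let $p$ attain $\Opt_{k,W}$, and define $g\in[-1,1]^m$ by $g_i=s(p(x_i))$. By~\eqref{eq:sgood} and the oddness of $s$, an example with $y_ip(x_i)\in[1,W]$ contributes nothing to $\Lambda(g)$. Every other example contributes at most $2$, so $\Lambda(g)\le2B$.

We claim that every update direction satisfies $v\cdot(g-f)\ge\eta/4$. If $v$ comes from Step 1 and $I$ is its support, then
\[
v\cdot(g-f)=\sum_{i\in I}(1-\eta-y_if_i)-\sum_{i\in I}(1-\eta-y_ig_i)\ge\Lambda(f)-\Lambda(g)>\eta.
\]
If $v$ comes from Step 4, write $z=z^{(j)}$. Since $\sum_i\nu_iz_i=0$,
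\[
-v\cdot f=\sum_{i\in Z_j}\nu_iz_i\big(f_i-(j+\tfrac12)\eta\big)\ge\eta/2.
\]
Lemma~\ref{lem:hard} gives $v\cdot g\ge-\eta/4$, and the claim follows.

In both cases $\|v\|_2^2\le m$. So each update decreases $\|g-f\|_2^2$ by at least
\[
2\cdot\frac{\eta}{4m}\cdot\frac\eta4-\Big(\frac{\eta}{4m}\Big)^2m=\frac{1}{16mK^2}.
\]
Initially $\|g-f\|_2^2\le m$. Hence there are at most $16m^2K^2$ updates, and some round ends in Step 3.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:acc}
A polynomial returned by $\mathrm{Fit}(B)$ makes at most $(1+\eps)B$ mistakes.
\end{lemma}

\begin{proof}
Fix an example $i$. If $y_i=1$, then $q_j$ can make a mistake on it only if $f_i<(j+1)\eta$; put $a=K-2-j$. If $y_i=-1$, then $q_j$ can make a mistake on it only if $f_i>j\eta$; put $a=K-1+j$. In both cases the condition reads
\[
a\eta<1-\eta-y_if_i,
\]
and $a$ runs through distinct positive integers as $j$ runs through $J$. So at most $K(1-\eta-y_if_i)_+$ of the polynomials $q_j$ make a mistake on example $i$.

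Summing over $i$, the $2K-4$ polynomials make at most $K\Lambda(f)\le2KB+1$ mistakes in total. The best of them makes at most $(2KB+1)/(2K-4)$. This is less than $1$ if $B=0$. If $B\ge1$, it is at most $\big(1+\frac5{2K-4}\big)B\le(1+\eps)B$.
\end{proof}

\subsection{A technical point: Degree and bit complexity}\label{sec:bits}

By Lemmas~\ref{lem:term} and~\ref{lem:acc}, the output makes at most $(1+\eps)\Opt_{k,W}$ mistakes. Its degree is at most $\min(2r,m-1)$. If $\lambda\le m$, then $2k\le\lambda\le\lambda\log m/\log\lambda$, so $2r=O(\lambda\log m/\log\lambda)$. If $\lambda>m$, then $m-1\le\lambda\log m/\log\lambda$, because $(u-1)/\log u$ is increasing for $u>1$. Since $L\le\lambda=O(L)$, in both cases
\begin{equation}\label{eq:degree}
\min(2r,m-1)=O(L\log m/\log L).
\end{equation}

The linear programs and the distributions $\nu$ depend on $f$ only through the labeled sets $(Z_j,z^{(j)})$. So every direction $v$ has bit length bounded by one fixed polynomial in the input length. The vector $f$ is $\eta/(4m)$ times a sum of polynomially many directions, and therefore also has polynomial bit length. The function $s$ appears only in the analysis. This completes the proof of Theorem~\ref{thm:scheme}.\qed

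\section{Competing without a margin: Proof of Theorem~\ref{thm:general}}\label{sec:general}

In this section every subset of $[m]$ carries the original labels. Put $d_a=(2^a-1)k$, so that $d_0=0$ and $d_a=2d_{a-1}+k$. Put $\rho=m^{1/t}+1$.

\subsection{Finding a set with many mistakes}

\begin{lemma}\label{lem:dense}
Given a $d_t$-inseparable set $Z\subseteq[m]$, one can find in polynomial time a nonempty $T\subseteq Z$ on which every polynomial of degree at most $k$ makes at least $|T|/\rho$ mistakes.
\end{lemma}

\begin{proof}
A $d_a$-inseparable set is also $d_{a-1}$-inseparable. So we can compute a chain
\[
Z\supseteq Z_t\supseteq Z_{t-1}\supseteq\dots\supseteq Z_0
\]
in which $Z_a$ is a minimal $d_a$-inseparable set. Let $n_a=|Z_a|-1$. The set $Z_0$ consists of two examples with opposite labels, so $n_0=1$. Since $n_t<m$, some $a\in[t]$ has $n_a\le m^{1/t}n_{a-1}$. Take $T=Z_a$. Then $|T|=n_a+1\le\rho\,n_{a-1}$.

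Let $\deg p\le k$, and let $E\subseteq T$ be the set of mistakes of $p$ on $T$. By Fact~\ref{fact:dual}, $T$ has a $d_a$-witness $w$ that is positive on all of $T$. Suppose that a polynomial $b$ of degree at most $d_{a-1}$ vanishes on $E$. Since $\deg(pb^2)\le d_a$,
\[
0=\sum_{i\in T}w_iy_ip(x_i)b(x_i)^2=\sum_{i\in T\setminus E}w_i|p(x_i)|\,b(x_i)^2.
\]
All the coefficients $w_i|p(x_i)|$ on the right are positive, so $b$ vanishes on $T$. Thus restriction to $E$ is injective on $\calP_{d_{a-1}}(T)$, and
\[
|E|\ge H_T(d_{a-1})\ge H_{Z_{a-1}}(d_{a-1})\ge n_{a-1}\ge|T|/\rho.
\]
The third inequality is Fact~\ref{fact:dual} applied to the minimal set $Z_{a-1}$.
\end{proof}

\subsection{The algorithm}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\begin{center}\textbf{Procedure $\mathrm{Prune}$}\end{center}
\begin{enumerate}
\item Set $Z=[m]$.
\item While $Z$ is $d_t$-inseparable, find $T\subseteq Z$ by Lemma~\ref{lem:dense} and replace $Z$ by $Z\setminus T$.
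\item Output a polynomial of degree at most $d_t$ that separates $Z$.
\end{enumerate}
}}
\end{center}

There are at most $m$ iterations, so the running time is polynomial. The deleted sets are disjoint, and a polynomial attaining $\Opt_k$ makes mistakes on at least a $1/\rho$ fraction of each. Hence at most $\rho\,\Opt_k$ examples are deleted. The output is correct on all the others, which proves Theorem~\ref{thm:general}.\qed

\section{How much error inseparability forces: Proof of Theorem~\ref{thm:extremal}}\label{sec:extremal}

\subsection{The hard distributions}

For part (i), use the parameters~\eqref{eq:params} with $k=1$. By~\eqref{eq:degree}, a large enough $C$ ensures $d\ge\min(2r,m-1)$. The data set is then $2r$-inseparable by Fact~\ref{fact:basis}. Let $\nu$ be given by Lemma~\ref{lem:hard}, and for an affine $p$ let $\theta=\Pr_{i\sim\nu}[y_ip(x_i)\in[1,W]]$. By~\eqref{eq:sgood},
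\[
\eta/4\ge\sum_i\nu_iy_is(p(x_i))\ge\theta(1-\eta)-(1-\theta)\ge2\theta-1-\eta,
\]
so $\theta\le\frac12+\eps$.

For part (ii), apply Lemma~\ref{lem:dense} with $k=1$ and $t=\lfloor\log(d+1)\rfloor$. Take the uniform distribution on $T$, and note that $\rho\le2m^{1/t}$.

\begin{remark}
{\rm The linear dependence on $\log W$ in part (i) is necessary. Sherstov~\cite{She} proved that sign-representing the conjunction of two majorities, on disjoint sets of $W$ bits each, requires degree $\Omega(\log W)$. Take $W$ odd, and label a pair of odd integers in $[-W,W]^2$ by $+1$ exactly when both are positive. This data set is therefore $d$-inseparable for some $d=\Theta(\log W)$. By Fact~\ref{fact:dual} it has a $d$-inseparable subset of size $m=O(\log^2W)$. For that subset and $\eps=0.1$, part (i) asks only for degree $O(\log W)$. Yet its conclusion fails at degree $d$. On every example, $y\,p(x)\in[1,W]$ holds for at least two of the following three functions: the two coordinates and the constant $-1$. So under any distribution it holds with probability at least $2/3$ for one of them.}
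\end{remark}

\subsection{An inseparable data set on which some dictator is always nearly perfect}

Put $D=3d$. Call a finite set of labeled examples in $\Q^t$ \emph{rigid} if every nonzero polynomial $q$ of degree at most $D$ \emph{in each variable} has $y\,q(x)<0$ on some example $(x,y)$. In this subsection, subscripts on $x$ denote coordinates.

\begin{lemma}\label{lem:rigid}
For every $t\ge1$ there are a rigid set $X_t$ of at most $(2D+2)^t$ examples in $\Q^t$ and a list of $2^t$ polynomials with rational coefficients such that:
\begin{itemize}
\item[(a)] each polynomial has degree at most $3$ in every variable, and at most $1$ in $x_t$;
\item[(b)] none of them vanishes at a point of $X_t$, and on each example exactly one makes a mistake.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X_1$ consist of the points $i=0,\dots,D+1$ with labels $(-1)^i$, and take the constant polynomials $\pm1$. If $\deg q\le D$, then $\sum_i\binom{D+1}{i}(-1)^iq(i)=0$. If no term is negative, then $q$ has $D+2$ roots and is zero. So $X_1$ is rigid.

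Suppose that $X_t$ has been constructed, and let $e$ be the $t$th unit vector. We will choose a large integer $M$, and then a large integer $R$. Call the new coordinate $u$. For each $(x,y)\in X_t$ and each $a\in\{0,\dots,D\}$, the set $X_{t+1}$ contains
\[
\text{a \emph{left} example }\big((x,\;yR^a),\;y\big)\qquad\text{and a \emph{right} example }\big((x+Me,\;yR^a),\;+1\big).
\]
This multiplies the size by at most $2D+2$.

\smallskip\noindent\emph{The polynomials.} Replace each $p$ in the list by the two polynomials
\[
p'(x,u)=(M-x_t)^2p(x)+x_t^2,\qquad p''(x,u)=u\big((M-x_t)^2+x_t^2\,p(x-Me)\big).
\]
They satisfy (a). Because $p$ has degree at most $1$ in $x_t$, their values at the examples arising from $(x,y)$ are as follows, with implied constants that do not depend on $M$ or $R$:
\[
\begin{array}{c|cc}
&\text{left}&\text{right}\\\hline
p'&M^2p(x)+O(M)&M^2+O(M)\\
p''/u&M^2+O(M)&M^2p(x)+O(M)
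\end{array}
\]
Fix $M$ so large that the leading terms determine all these signs, and recall that $u$ has sign $y$. Then $p'$ is correct on every right example, and makes a mistake on a left example exactly when $p$ makes one on $(x,y)$. The same holds for $p''$ with left and right exchanged. This gives (b).

\smallskip\noindent\emph{Rigidity.} The translate $X_t'=\{(x+Me,y):(x,y)\in X_t\}$ is also rigid. For polynomials in $t$ variables of degree at most $D$ in each, let $\|q\|$ be the maximum of $|q|$ over the points of $X_t\cup X_t'$. By rigidity this is a norm. By compactness of its unit sphere there is $\kappa>0$ such that every such $q$ satisfies
\begin{equation}\label{eq:kappa}
y\,q(x)\le-\kappa\|q\|
\end{equation}
on some example of $X_t$, and also on some example of $X_t'$. Fix $R\ge2$ with $D/\sqrt R<\kappa$.

Let $q(x,u)=\sum_{b=0}^Dq_b(x)u^b$ be nonzero, of degree at most $D$ in each variable. For each $b$ with $q_b\ne0$, consider the function $a\mapsto\log_R\|q_b\|+ab$ of a real variable $a$. The maximum of these affine functions has at most $D$ breakpoints. Each breakpoint is at distance less than $\frac12$ from at most one integer. So for some $a\in\{0,\dots,D\}$, a single index $c$ attains the maximum throughout $[a-\frac12,a+\frac12]$. Distinct slopes differ by at least $1$, and hence
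\[
\sum_{b\ne c}\|q_b\|R^{ab}\le\frac{D}{\sqrt R}\,\|q_c\|R^{ac}<\kappa\|q_c\|R^{ac}.
\]
Therefore, at any point of $X_{t+1}$ with $u=yR^a$ and $|q_c|\ge\kappa\|q_c\|$, the polynomial $q$ has the sign of $y^cq_c$.

If $c$ is even, apply~\eqref{eq:kappa} to $q_c$ on $X_t$. At the corresponding left example, $q$ has sign $-y$ while the label is $y$. If $c$ is odd, apply~\eqref{eq:kappa} to $q_c$ on $X_t'$. At the corresponding right example, $q$ is negative while the label is $+1$. So $X_{t+1}$ is rigid.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:extremal}(iii):}
Let $m=(6d+2)^t$, and let $p_1,\dots,p_{2^t}$ be the polynomials of Lemma~\ref{lem:rigid}. Replace each example $(x,y)$ of $X_t$ by $\big((p_1(x),\dots,p_{2^t}(x)),y\big)$. This gives at most $m$ examples in $\Q^{2^t}$. A separating polynomial of degree $d$ would pull back to a polynomial that separates $X_t$ and has degree at most $3d=D$ in each variable, contradicting rigidity. So the new data set is $d$-inseparable.

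On each example exactly one of the $2^t$ coordinate functions makes a mistake. Under any distribution, one of them therefore has error at most $2^{-t}=m^{-1/\log(6d+2)}$.\qed

\section{Conclusion}

The hardness of fitting noisy halfspaces by PTFs ends long before the degree is large enough to interpolate. Any fixed power of $m$ gives a constant ratio against all halfspaces, and polylogarithmic degree gives an approximation scheme against halfspaces with inverse quasi-polynomial margin.

We have not determined the least degree at which a constant ratio becomes possible. In particular, we do not know whether polylogarithmic degree suffices when there is no margin. Theorem~\ref{thm:extremal}(iii) shows that the exponent in Lemma~\ref{lem:dense} is essentially optimal, but it is not a hardness result. A better algorithm would need to do more than extract one hard distribution from each inseparable set.

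\appendix
\section*{Appendix}
\section{Generalization: Proof of Corollary~\ref{cor:learn}}

We use the standard uniform convergence bound; see~\cite[Chapters 3 and 4]{AB}.

\begin{theorem}\label{thm:vc}
There is an absolute constant $C_0$ with the following property. Let $F$ be a space of real functions on a countable set $X$, of dimension at most $V$, where $V\ge1$. Draw $m\ge C_0V/\eps^2$ independent examples from a distribution on $X\times\{-1,1\}$. With probability at least $0.95$, the empirical and true errors of $\sign(q)$ differ by at most $\eps$ for all $q\in F$.
\end{theorem}

On $m$ examples the algorithm outputs a polynomial of degree $O(L\log m)$. Such polynomials span a space of functions on $X$ of dimension at most $V=\Delta\cdot O(L\log m)^c$. Since $c$ is fixed and $L\ge1/\eps$, some $m=\poly(\Delta,L)$ satisfies $m\ge\max(C_0V,2)/\eps^2$.

Let $\mathrm{opt}$ be the infimum in the corollary, and fix a polynomial $p$ that comes within $\eps$ of it. By Hoeffding's inequality, with probability at least $0.95$ the sample has $\Opt_{k,W}\le(\mathrm{opt}+2\eps)m$. The output then makes at most $\Opt_{k,W}+\eps m\le(\mathrm{opt}+3\eps)m$ mistakes. By Theorem~\ref{thm:vc} and a union bound, its true error is at most $\mathrm{opt}+4\eps$ with probability at least $0.9$.\qed

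\end{document}
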